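\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}

\begin{document}

\title{A Short Proof of the Optimality Gap Bound for \\ Cache Updating in Parallel Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a source that keeps $N$ files fresh at a user through $K\geq 2$ parallel caches, with independent Poisson updates, instantaneous links and limited update rates. Kaswan, Bastopcu and Ulukus solve the problem in which the caches are pooled, and pack its optimal rates into the $K$ routes. Their main result is that this policy comes within $0.5(K-1)$ of the optimal total binary freshness, whatever the number of files. We give a short proof of this result, including its bound on the fraction of freshness that a split file can lose. The proof examines only the first update sent to a cache and the last update sent to the user during the lifetime of a file version. It needs no multi-cache freshness formula and no differentiation, and it covers files split over any number of routes. The same argument lowers the constant from $0.5$ to $2/27$. An example shows that, for every $K\geq 2$, this constant is best possible for the gap between the policy and the pooled optimum.
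\end{abstract}

\section{Introduction}
A cached file is useful only while it agrees with the original. When update rates are limited, a network has to decide how often to refresh each file and along which route. The binary freshness metric evaluates these decisions by the fraction of time during which the user holds the current version.

The closest earlier works are \cite{BU,KBU,BBU}. Reference \cite{BU} finds the freshness for a single cache and for caches in series. In \cite{KBU}, Kaswan, Bastopcu and Ulukus introduce the parallel network studied here. They bound its optimal freshness by that of a single pooled cache, convert the pooled solution into a feasible policy, and bound the resulting gap by $0.5(K-1)$. Their argument starts from a freshness formula with $2^K$ terms. It then maximizes the two-cache formula over the cache rates, differentiates the maximum with respect to the imbalance of the user rates, and compares conditional waiting times before and after two routes are merged. The last two steps are given in outline, and the loss estimate is for files that use two routes. Reference \cite{BBU} obtains the two-cache formula more quickly from a recursion over sets of nodes, but does not treat the gap. We know of no other proof of the gap bound.

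Other related works supply ideas that we use. Reading Poisson updates backwards in time is the basis of the analysis of gossip networks in \cite{MM}. The benefit of pooling is a form of the reliability principle that redundancy among components is better than redundancy among whole systems \cite{BP}. Greedy filling, with its count of split items, is classical in transportation problems \cite{Dantzig} and in preemptive scheduling \cite{McNaughton}.

In this paper, we keep the model, the pooled problem and the policy of \cite{KBU}, and replace the analysis. We estimate the loss caused by separate caches directly, without computing the freshness itself. If a version would reach the user through the pooled cache but fails to do so through the separate caches, then its first update to a cache and its last update to the user lie on different routes, and two particular links are silent in between. The probability of this event is a product of elementary factors (Lemma~\ref{lem:loss}). Summing these products gives the loss of a split file (Lemma~\ref{lem:split}), and counting the splits gives the gap bound (Theorem~\ref{thm:gap}). We use no result of \cite{KBU}. In particular, its Lemmas~1--3 on the optimal two-cache rates are not needed, and we do not reprove them.

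\section{System Model and Problem Formulation}\label{sec:model}
The source holds $N$ files, and file $i$ changes at rate $\lambda_i>0$. The source sends file $i$ to cache $k$ at rate $c_{ki}$; we call such an update a \emph{push}. Cache $k$ sends its copy to the user at rate $u_{ki}$; we call this a \emph{delivery}. Changes, pushes and deliveries form independent Poisson processes. Transmissions are instantaneous and lossless, and the user keeps the newest version it has received. The rates are nonnegative and satisfy
\begin{align}\label{eq:constraints}
\sum_{k=1}^K\sum_{i=1}^N c_{ki}\leq C,\qquad \sum_{i=1}^N u_{ki}\leq U_k,\quad k=1,\ldots,K.
\end{align}
The freshness $F_u(i)$ is the long-run fraction of time in which the user has the current version of file $i$. The goal is to maximize $\sum_i F_u(i)$ subject to (\ref{eq:constraints}), and $F^*$ denotes the optimal value.

Until Section~\ref{sec:approx}, we fix one file and write $\lambda$, $c_k$, $u_k$ and $F$ for its rates and its freshness. Its total rates are $c=\sum_k c_k$ and $u=\sum_k u_k$.

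A \emph{cycle} is the interval $[0,T]$ between two consecutive changes of the file, so $T$ is exponential with rate $\lambda$. All copies are outdated at time $0$. Let $W$ be the first time at which a delivery comes from a cache that has received a push since time $0$, with $W=\infty$ if there is none. The variable $W$ is independent of $T$, and the user is fresh for a time $(T-W)^+$ in the cycle. Given $W<T$, the remaining time $T-W$ is again exponential with rate $\lambda$. Hence, the renewal-reward theorem gives
\begin{align}\label{eq:prob}
F=\frac{\mathbb{E}[(T-W)^+]}{\mathbb{E}[T]}=\mathbb{P}(W<T).
\end{align}
Thus, $F$ is the probability that a cycle is \emph{successful}, meaning that it contains a push to some cache followed by a delivery from the same cache.

With a single cache, a push and then a delivery must each precede the next change. The freshness is therefore
\begin{align}\label{eq:G}
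G=\frac{c}{\lambda+c}\cdot\frac{u}{\lambda+u},
\end{align}
as found in \cite{BU}. With several caches, $G$ denotes (\ref{eq:G}) evaluated at the total rates. If $cu=0$, then $F=G=0$.

\section{Structure of the Freshness Loss}\label{sec:loss}
In this section, we bound the loss $G-F$. The first lemma holds for arbitrary rates. Sums over $j\neq k$ run over ordered pairs.

\begin{lemma}\label{lem:loss}
If $c,u>0$, then
\begin{align}\label{eq:loss}
0\leq G-F\leq G\sum_{j\neq k}\frac{c_j}{c}\cdot\frac{u_k}{u}\cdot\frac{\lambda}{\lambda+c_k+u_j}.
\end{align}
\end{lemma}

\begin{Proof}
Let $B$ be the event that the cycle contains a push followed by a delivery, at the same cache or not. Ignoring the cache labels gives a single-cache system with rates $c$ and $u$, so $\mathbb{P}(B)=G$. Every successful cycle belongs to $B$. Hence,
\begin{align}\label{eq:cond}
G-F=G\cdot\mathbb{P}(\text{cycle is unsuccessful}\mid B)\geq 0.
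\end{align}

Let the first push after time $0$ occur at time $X$ and go to cache $J$. Let the last delivery before time $T$ occur at time $T-Z$ and come from cache $L$, where the delivery processes are extended to negative times so that it always exists. Read backwards from $T$, the deliveries are again Poisson with the same rates. Therefore, $T,X,Z,J,L$ are independent, with $\mathbb{P}(J=j)=c_j/c$ and $\mathbb{P}(L=k)=u_k/u$. Given these five variables, the pushes after $X$ and the deliveries before $T-Z$ remain independent Poisson processes with their original rates.

Now condition on $B=\{X+Z<T\}$. The labels $J,L$ keep their distribution. By memorylessness, the window $(X,T-Z)$ has a length $Y$ that is exponential with rate $\lambda$ and independent of the labels. If $J=L$, the cycle is successful. Suppose that $J=j$ and $L=k$ with $j\neq k$. A push to cache $k$ in the window would be forwarded by the last delivery, and a delivery from cache $j$ in the window would forward the first push. So the cycle can be unsuccessful only if the window contains neither, which has probability
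\begin{align}
\mathbb{E}\big[e^{-(c_k+u_j)Y}\big]=\frac{\lambda}{\lambda+c_k+u_j}.
\end{align}
Averaging over $J$ and $L$ in (\ref{eq:cond}) gives (\ref{eq:loss}).
\end{Proof}

We make two side remarks, which the gap bound does not need. First, with only two caches, a window containing neither update also forces the cycle to be unsuccessful. The upper bound in (\ref{eq:loss}) is then an equality, and it is the two-cache formula \cite[(21)]{KBU}. Second, giving caches $1$ and $2$ a common label keeps every successful cycle successful. Thus, merging two routes never lowers the freshness, which is the consolidation property \cite[Lemma~4]{KBU}. The gain is strict if $c_1u_2+c_2u_1>0$, since a cycle can then consist of just one push to one of these caches followed by one delivery from the other.

Next, we apply Lemma~\ref{lem:loss} to a file whose cache rates are proportional to its user rates. As in \cite{KBU}, the relevant ratio is
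\begin{align}\label{eq:rho}
\rho=\frac{\lambda}{2\lambda+c+u}\leq\frac12.
\end{align}

\begin{lemma}\label{lem:split}
Suppose that a file uses $m$ routes, with $c_k=p_kc$ and $u_k=p_ku$, where $p_1,\ldots,p_m>0$ sum to $1$. Then
\begin{align}\label{eq:split}
G-F\leq\frac{(m-1)\lambda}{m\lambda+c+u}\,G\leq(m-1)\rho\,G.
\end{align}
\end{lemma}

\begin{Proof}
We may assume that $c,u>0$. Put $D=m\lambda+c+u$. By the Cauchy--Schwarz inequality,
\begin{align}
(\lambda+cp_k+up_j)\Big(m^2\lambda+\frac{c}{p_k}+\frac{u}{p_j}\Big)\geq D^2.
\end{align}
Hence, Lemma~\ref{lem:loss} gives
\begin{align}
G-F&\leq\lambda G\sum_{j\neq k}\frac{p_jp_k}{\lambda+cp_k+up_j}\nonumber\\
&\leq\frac{\lambda G}{D^2}\sum_{j\neq k}\big(m^2\lambda p_jp_k+cp_j+up_k\big).
\end{align}
Here, $\sum_{j\neq k}p_jp_k=1-\sum_kp_k^2\leq(m-1)/m$ and $\sum_{j\neq k}p_j=\sum_{j\neq k}p_k=m-1$. The last sum is therefore at most $(m-1)D$, which proves the first inequality. The second is trivial for $m=1$, and follows from $D\geq2\lambda+c+u$ for $m\geq2$.
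\end{Proof}

Thus, each route after the first costs a file at most a fraction $\rho$ of its pooled freshness. For $m=2$, this is the loss ratio of \cite[(26)]{KBU}. If only the constant $0.5$ is wanted, the windows can be ignored altogether: an unsuccessful cycle in $B$ has $J\neq L$, so $G-F\leq(1-\sum_kp_k^2)G\leq(m-1)G/2$.

\section{Approximate Solution}\label{sec:approx}
The approximate policy is built in three steps.

\emph{Step 1 (pool).} Let $(\hat c_i,\hat u_i)_{i=1}^N$ maximize the sum of the single-cache freshness values (\ref{eq:G}) over nonnegative rates with $\sum_i\hat c_i\leq C$ and $\sum_i\hat u_i\leq\sum_kU_k$. A maximizer exists by compactness. Let $G_i$ and $\rho_i$ be the values of (\ref{eq:G}) and (\ref{eq:rho}) for file $i$ at these rates, and let $F_{ub}=\sum_iG_i$. Files with $\hat u_i=0$ have $G_i=0$; they receive no updates and are ignored below.

\emph{Step 2 (pack).} While some file has unassigned user rate, choose such a file and a route with spare capacity. Transfer as much as possible, namely the smaller of the unassigned rate and the spare capacity. The total spare capacity is always at least the total unassigned rate, so a route is always available. Each transfer finishes a file or fills a route, so the process ends. The transferred amounts are the rates $u_{ki}$.

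\emph{Step 3 (divide).} Divide $\hat c_i$ among the routes that carry file $i$, either in proportion to the $u_{ki}$ or so as to maximize $F_u(i)$.

The resulting rates satisfy (\ref{eq:constraints}), and $F_{so}$ denotes their total freshness. The policy of \cite{KBU} makes particular choices in this scheme. In Step~2, it takes the files in decreasing order of $\hat u_i$, fills routes $1,\ldots,K-1$ in turn, and sends the remainder of a cut file to route $K$, except that an oversized file first fills whole routes. All of these are maximal transfers. Should route $K$ run out of capacity, Step~2 continues on any other route. In Step~3, that policy takes the maximizing division. The following theorem holds for all choices in Steps~2 and~3.

\begin{theorem}\label{thm:gap}
Let $K\geq2$. Let $\delta$ be the largest value of $\rho_iG_i$ among the files that are split over two or more routes, with $\delta=0$ if there are none. Then $F_{so}\leq F^*\leq F_{ub}$, and
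\begin{align}\label{eq:gap}
F^*-F_{so}\leq F_{ub}-F_{so}\leq(K-1)\delta<0.5(K-1).
\end{align}
\end{theorem}

\begin{Proof}
Feasibility gives $F_{so}\leq F^*$. For any rates satisfying (\ref{eq:constraints}), the totals of the files are feasible in Step~1, and $F\leq G$ for each file by Lemma~\ref{lem:loss}. Hence, $F^*\leq F_{ub}$.

Let file $i$ use $m_i$ routes. Each of its transfers except the last fills a route and leaves some rate unassigned, so that another route still has spare capacity. A route is filled only once, and therefore there are at most $K-1$ such transfers in all. That is, $\sum_i(m_i-1)\leq K-1$.

Lemma~\ref{lem:split} applies to the proportional division, and the maximizing division does at least as well. Thus,
\begin{align}
F_{ub}-F_{so}\leq\sum_i(m_i-1)\rho_iG_i\leq(K-1)\delta.
\end{align}
Finally, $\delta<0.5$ because $\rho_i\leq0.5$ and $G_i<1$.
\end{Proof}

This completes the proof of the gap bound. The ordering $F_{so}\leq F^*\leq F_{ub}$ is printed with strict inequalities in \cite[(25)]{KBU}, but these cannot hold in general: by (\ref{eq:gap}), the three values coincide whenever no file is split. The same is true for $K=1$.

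The factors $\rho_i$ and $G_i$ cannot both be near their largest values, and this gives a better constant.

\begin{corollary}\label{cor:constant}
In Theorem~\ref{thm:gap}, $F_{ub}-F_{so}\leq\frac{2}{27}(K-1)$.
\end{corollary}

\begin{Proof}
For fixed $c+u$, the value $G=cu/(cu+\lambda(\lambda+c+u))$ increases with $cu$, so it is largest at $c=u$. Put $s=(c+u)/(2\lambda)$. The arithmetic-geometric mean inequality for $1,s/2,s/2$ gives $4(1+s)^3\geq27s^2$. Hence,
\begin{align}\label{eq:tangent}
G\leq\frac{s^2}{(1+s)^2}\leq\frac{4(1+s)}{27}=\frac{2}{27}\cdot\frac{2\lambda+c+u}{\lambda}.
\end{align}
This says that $\rho G\leq2/27$, so $\delta\leq2/27$.
\end{Proof}

\section{Numerical Results}\label{sec:num}
We close with examples that can be evaluated exactly. Take $\lambda_i=1$ for all $i$, and $C=\sum_kU_k=2N$. Summing (\ref{eq:tangent}) over the files gives $F_{ub}\leq4N/9$. The rates $\hat c_i=\hat u_i=2$ attain this value, so we use them in Step~1.

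First, let $N=K$ and $U_k=2$ for all $k$. Each file fills exactly one route, and $F_{so}=F^*=F_{ub}$.

Next, let $K\geq2$ and $N=2(K-1)$, with $U_k=3$ for $k<K$ and $U_K=K-1$. The packing order of \cite{KBU} puts one whole file and half of another on each route $k<K$, and puts the remaining halves on route $K$. Thus, $K-1$ files have user rates $(1,1)$. If such a file has cache rates $(x,2-x)$, the two-cache equality in (\ref{eq:loss}) shows that it loses
\begin{align}
\frac19\left(\frac{x}{4-x}+\frac{2-x}{2+x}\right).
\end{align}
This function is convex on $[0,2]$ and symmetric about $x=1$, where it equals $2/27$. Both divisions in Step~3 therefore give $F_{ub}-F_{so}=\frac{2}{27}(K-1)$, and Corollary~\ref{cor:constant} is tight for every $K\geq2$. The example concerns the gap to $F_{ub}$; we do not claim that the constant is best possible for $F^*-F_{so}$. For $K=5$, the number of routes in the experiment of \cite{KBU}, the guarantee improves from $2$ to $8/27\approx0.296$.

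\end{document}
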